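# Mean versus Median in Noisy Tensor Canonical Polyadic Decomposition: Moments Cost Covering Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A generic low-rank tensor can be decomposed from a number of entries linear in its order $K$. With noise, a method of this kind was observed to be accurate in median but not in mean. We determine how many entries any method must read for the $p$-th moment of its error to be $\mathcal O(\sigma^p)$ as the noise level $\sigma$ tends to zero, with a constant that may depend on $K$. For Gaussian factors and noise, with the side $D$, the rank and $p$ fixed, the answer is $\Theta(K)$ if $p<D$ and polynomial in $K$ if $p=D$. If $p>D$ it is exponential: up to a polynomial factor, it is the size of the smallest $D$-ary covering code of length $K$ and radius $K(D-1)/p$. The lower bound holds for all adaptive randomized algorithms with a fixed budget of entries. The upper bound comes from a nonadaptive algorithm that knows $\sigma$. For other absolutely continuous factor distributions the transition falls below $p=1$, so the median costs linearly many entries and the mean exponentially many.**

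## I. Introduction

The canonical polyadic decomposition (CPD) expresses a tensor as a shortest sum of rank-1 terms. Pimentel-Alarcón [1] computes the CPD of a generic tensor of order $K$, side $D$ and rank $R\le D$ in $\mathcal O(KRD^2)$ operations. The method, a relative of the eigenvalue method of [2], reads only a few faces next to one corner of the tensor. In experiments its noisy variant has a small median error but a poor mean error, and [1] leaves open how to use more entries to obtain better estimates.

In this paper we determine, up to polynomial factors, how many entries it takes to control each moment of the error at small noise. For Gaussian factors and fixed $D$ and $R$, linear growth in the order can be kept for every moment $p<D$, including the mean. For $p>D$, no algorithm can keep it. For example, when $D=3$ the second moment costs $\Theta(K)$ entries, while the fourth costs $(9/8)^{K/2}$ up to a polynomial factor.

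The reason is that a rank-1 term is occasionally concentrated around one entry. It is then below the noise everywhere outside a Hamming ball. The larger the ball, the more likely this event. So an algorithm that must rarely fail has to meet every ball of a certain radius, which means that its entries form a covering code [3].

Existing guarantees are of other kinds. Exact completion is possible with a number of entries polynomial in the order [4], [5], and noisy completion has high-probability bounds for incoherent tensors of fixed order [6]. Eigenvalue methods are numerically unstable [7], and the CPD has infinite average condition number under a different input distribution [8]; both results concern fully observed tensors. The closest work is on worst-case recovery of smooth rank-1 functions from exact values [9]–[11]. We know of no earlier result that relates the moments of the error to the number of entries, even for rank one.

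From [9]–[11] we borrow two ideas: hiding $\pm\mathcal T$ where the algorithm does not look, and interpolating along the lines through a large entry. Charging the error to a rare event of probability a power of $\sigma$ parallels outage analysis in wireless communication [12]. Our Lemma 1 is a robust uniqueness statement in the spirit of [13], [14], and Algorithm 2 uses the median trick of [15].

### Organization of the paper

Section II gives the model, summarizes the results and proves the lower bounds. Section III presents a decomposition algorithm with a deterministic error bound. Section IV turns this into a bound on moments. Section V counts entries and operations, which gives the upper bounds.

### Notation

Tensors are in script, vectors and matrices are in bold, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. We write $[D]=\{1,\dots,D\}$ and index entries by *words* $x\in[D]^K$. Distance between words is Hamming distance. The word $z^{k\to i}$ is $z$ with its $k$-th letter replaced by $i$. Logarithms are natural.

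## II. Model and Main Results

Let $K\ge3$, $D\ge2$, $R\ge1$ and $0<\sigma\le1$. We have access to the entries of

$$\mathcal X=\mathcal S+\sigma\mathcal W,\qquad \mathcal S=\sum_{r=1}^R\mathcal T_r,\qquad \mathcal T_r=\bigotimes_{k=1}^K\mathbf u^{kr},\qquad \mathbf u^{kr}\in\mathbb R^D .$$

We make two assumptions.

**A1** The entries of the $\mathbf u^{kr}$ are independent, with density proportional to $|u|^{\alpha-1}e^{-u^2/2}$ for some $\alpha\in(0,1]$.

**A2** The entries of $\mathcal W$ are independent $\mathcal N(0,1)$ variables, independent of the factors.

The case $\alpha=1$ is the Gaussian model used in the experiments of [1]. Every $\alpha$ satisfies the genericity assumption of [1]. We do not assume $R\le D$.

An algorithm with *budget* $N$ knows all the parameters, including $\sigma$. On every run it reads at most $N$ entries of $\mathcal X$, possibly adaptively and at random, and returns a tensor $\hat{\mathcal S}$. For $p>0$, let $N_p$ be the least budget for which there are algorithms, one for each $\sigma$, with

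$$\mathbb E\|\hat{\mathcal S}-\mathcal S\|^p=\mathcal O(\sigma^p)\qquad\text{as }\sigma\to0. \tag{1}$$

The constant in (1) may depend on $K,D,R,\alpha,p$. Returning $\mathcal X$ shows that $N_p\le D^K$.

Let $\mathrm{Cov}(t)$ be the least size of a subset of $[D]^K$ that has a point within distance $t$ of every word. Put

$$\rho=\frac{\alpha(D-1)}{p},\qquad \kappa(x)=x\log\frac{xD}{D-1}+(1-x)\log\big((1-x)D\big).$$

We will show that, for a constant $C$ depending only on $D,\alpha,p$,

$$\begin{aligned}K(D-1)\le N_p&\le CR^CK&&\text{if }p<\alpha D,\\ e^{K\kappa(\rho)}\le\mathrm{Cov}(\lfloor\rho K\rfloor)\le N_p&\le CR^CK^6e^{K\kappa(\rho)}&&\text{if }p\ge\alpha D.\end{aligned} \tag{2}$$

The rate $\kappa(\rho)$ is zero at $p=\alpha D$, is positive for larger $p$, and tends to $\log D$ as $p\to\infty$.

We begin with the lower bounds. Condition on the random choices of the algorithm and on $\mathcal T_2,\dots,\mathcal T_R$, and subtract these terms from the data and the output. Our estimates will be uniform in this conditioning. We may therefore assume that the algorithm is deterministic, that it reads exactly $N$ distinct entries, and that $\mathcal S=\mathcal T=\bigotimes_k\mathbf u^k$. Let $\mathbb P_{\mathcal T}$ be the law of the $N$ answers given $\mathcal T$, so that $\mathbb P_0$ is their law under pure noise.

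**The covering bound.** Let $t=\lfloor\rho K\rfloor$ and $\beta=\alpha K(D-1)/(t+1)$, so $\beta<p$. Suppose $N<\mathrm{Cov}(t)$. For a word $y$, let $G_y$ be the event that

- every position read is at distance more than $t$ from $y$, and
- the absolute values of the answers sum to at most $2\sigma D^K$.

On every run, the first condition holds for some $y$. Under $\mathbb P_0$ the second has probability at least $1/2$, by Markov's inequality for $\sum_x|\mathcal W(x)|$. Hence we can fix $y$ with $\mathbb P_0(G_y)\ge D^{-K}/2$.

Let $\delta=(\sigma D^{-K})^{1/(t+1)}\le 1$. Let $F$ be the event that, for every $k$,

$$\tfrac12\le|u^k_{y_k}|\le1\qquad\text{and}\qquad|u^k_i|\le\delta\ \text{ for all }i\ne y_k .$$

By **A1**, there is $c_1>0$ depending only on $\alpha$ such that

$$\mathbb P(F)\ \ge\ c_1^{KD}\delta^{\alpha K(D-1)}\ \ge\ c_1^{KD}D^{-pK}\sigma^\beta .$$

On $F$ we have $\|\mathcal T\|\ge2^{-K}$. We also have $|\mathcal T(x)|\le\delta^{t+1}=\sigma D^{-K}$ whenever $x$ is at distance more than $t$ from $y$. So for such $\mathcal T$, on $G_y$,

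$$\log\frac{d\mathbb P_{\pm\mathcal T}}{d\mathbb P_0}=\sum_{x\text{ read}}\Big(\pm\frac{\mathcal T(x)\mathcal X(x)}{\sigma^2}-\frac{\mathcal T(x)^2}{2\sigma^2}\Big)\ \ge\ -\frac52 .$$

Every output is at distance at least $\|\mathcal T\|$ from $\mathcal T$ or from $-\mathcal T$. Therefore

$$\mathbb P_{\mathcal T}\big(\|\hat{\mathcal S}-\mathcal T\|\ge2^{-K}\big)+\mathbb P_{-\mathcal T}\big(\|\hat{\mathcal S}+\mathcal T\|\ge2^{-K}\big)\ \ge\ \tfrac12e^{-5/2}D^{-K}.$$

Changing the sign of $\mathbf u^1$ preserves both $F$ and the law of the factors. Averaging over $F$, the error is at least $2^{-K}$ with probability at least $\frac14e^{-5/2}D^{-K}\,\mathbb P(F)$. Since $\beta<p$, this rules out (1).

If $p\ge\alpha D$, then $\rho\le1-1/D$. By the Chernoff bound for a $\mathrm{Binomial}(K,1-1/D)$ variable, a ball of radius $t$ contains at most a fraction $e^{-K\kappa(\rho)}$ of the words. Hence $\mathrm{Cov}(t)\ge e^{K\kappa(\rho)}$.

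**The linear bound.** Suppose (1) holds. By Markov's inequality there is a constant $B$ such that, for small $\sigma$, the following hold together with probability at least $1/2$:

- the error is at most $B\sigma$;
- all $|u_i^k|$ lie in $[1/B,B]$;
- all answers lie in $[-B,B]$.

Fix the answers, and hence the output. Each ratio $u^k_i/u^k_1$ with $i\ge2$ is a ratio of two entries of $\mathcal T$, so the first two conditions confine it to an interval of length $\mathcal O(\sigma)$. The factors satisfying these two conditions thus have prior probability $\mathcal O(\sigma^{K(D-1)})$.

Given $\mathcal T$, the density of the answers is at most $\sigma^{-N}$. Integrating over $[-B,B]^N$ gives $1/2\le\mathcal O(\sigma^{K(D-1)-N})$, whence $N\ge K(D-1)$. This proves our first theorem.

**Theorem 1.** *Assume* **A1**–**A2**, *and let $p>0$, $t=\lfloor\rho K\rfloor$ and $\beta=\alpha K(D-1)/(t+1)<p$. There is $c>0$, depending only on $D,\alpha,p$, such that every algorithm with budget less than $\mathrm{Cov}(t)$ satisfies*

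$$\mathbb P\big(\|\hat{\mathcal S}-\mathcal S\|\ge2^{-K}\big)\ \ge\ c^K\sigma^\beta\qquad\text{for all }0<\sigma\le1 .$$

*Moreover, $N_p\ge\max\{\mathrm{Cov}(t),K(D-1)\}$, and the lower bounds in (2) hold.*

In particular, if $p>\alpha K(D-1)$, the budget must cover every entry.

## III. Decomposing from Several Corners

As in [1], we find a basis for the columns and read the factors off their coefficients. We must also cope with terms of very different sizes, some of them below the noise. Our algorithm recovers the individual terms, so we measure its error by

$$d(\hat{\mathcal T},\mathcal T)=\min_{\pi}\sum_{r=1}^R\|\hat{\mathcal T}_{\pi(r)}-\mathcal T_r\|,$$

where $\pi$ ranges over permutations. This is a metric on unordered $R$-tuples, and it bounds the error of $\hat{\mathcal S}=\sum_s\hat{\mathcal T}_s$.

**Columns and bases.** Let $\ell=\max\{1,\lceil\log_DR\rceil\}$, $m=D^{3\ell}$ and $n=K-3\ell$, and suppose $n\ge1$. A *frame* consists of three disjoint blocks of $\ell$ modes. Given a frame, write $\mathcal T_r=\mathbf a_r\otimes\mathcal B_r$. Here $\mathbf a_r\in\mathbb R^m$ is a unit rank-1 tensor on the modes of the frame, and $\mathcal B_r$ is a rank-1 tensor on the other modes. Each $x\in[D]^n$ then indexes a *column* of $\mathcal X$,

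$$\mathbf x_x=\sum_{r}\mathcal B_r(x)\,\mathbf a_r+\sigma\mathbf w_x\in\mathbb R^m .$$

A *basis* $\mathbf a$ is any $R$-tuple of unit rank-1 tensors on the frame. Write $\mathbf a_r=\mathbf f_r^1\otimes\mathbf f_r^2\otimes\mathbf f_r^3$, with one unit vector per block, and let $\mathbf F^j=[\mathbf f^j_1\cdots\mathbf f^j_R]$. Let $\mathrm{sep}(\mathbf a)\in[0,1]$ be the least singular value among $\mathbf F^1,\mathbf F^2,\mathbf F^3$. Unfolding along the first block shows that

$$\Big\|\sum_r\gamma_r\mathbf a_r\Big\|\ge\mathrm{sep}(\mathbf a)\,\|\boldsymbol\gamma\|\qquad\text{for all }\boldsymbol\gamma\in\mathbb R^R. \tag{3}$$

**Comparing two bases.** Let $\mathrm{sep}(\mathbf a),\mathrm{sep}(\hat{\mathbf a})\ge\delta>0$. Call $r$ and $s$ *partners* if $\min_\pm\|\mathbf a_r\pm\hat{\mathbf a}_s\|<\delta/2$. By (3), each index has at most one partner. Change signs in $\hat{\mathbf a}$ so that partners satisfy $\|\mathbf a_r-\hat{\mathbf a}_s\|<\delta/2$. Now take any coefficients with

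$$\Big\|\sum_rb_r\mathbf a_r-\sum_s\hat b_s\hat{\mathbf a}_s\Big\|\le E. \tag{4}$$

Fix $r$, and contract the third block with the $r$-th row of the pseudoinverse of $\mathbf F^3$. This row has norm at most $1/\delta$, so for some $\boldsymbol\gamma$,

$$\big\|b_r\mathbf f_r^1\mathbf f_r^{2\mathsf T}-\hat{\mathbf F}^1\,\mathrm{diag}(\boldsymbol\gamma)\,\hat{\mathbf F}^{2\mathsf T}\big\|\le E/\delta .$$

The second singular value of the second matrix is thus at most $E/\delta$. Hence all but one of the $|\gamma_s|$ are at most $E/\delta^3$. For the remaining index $s$,

$$\big\|b_r\mathbf f_r^1\otimes\mathbf f_r^2-\gamma_s\hat{\mathbf f}_s^1\otimes\hat{\mathbf f}_s^2\big\|\le E_1:=RE/\delta^3 .$$

Projecting orthogonally to $\hat{\mathbf f}^j_s$ in block $j$ gives $|b_r|\sin\angle(\mathbf f_r^j,\hat{\mathbf f}_s^j)\le E_1$. Therefore

$$|b_r|\min_\pm\|\mathbf f_r^j\pm\hat{\mathbf f}_s^j\|\le\sqrt2E_1\qquad\text{for }j=1,2 .$$

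Contracting the second block instead gives the same bound for $j=1,3$ and some index $s'$.

If $s=s'$, then $|b_r|\min_\pm\|\mathbf a_r\pm\hat{\mathbf a}_s\|\le3\sqrt2E_1$. If $s\ne s'$, then $\|\hat{\mathbf f}^1_s\pm\hat{\mathbf f}^1_{s'}\|\ge\sqrt2\delta$ for both signs, which forces $|b_r|\le2E_1/\delta$. Since $\min_\pm\|\mathbf a_r\pm\hat{\mathbf a}_s\|\le\sqrt2$, in both cases

$$|b_r|\min_{s,\pm}\|\mathbf a_r\pm\hat{\mathbf a}_s\|\le E_2:=5RE/\delta^4 .$$

The same holds with the two bases exchanged. So a coefficient without a partner has absolute value at most $2E_2/\delta$, and partners satisfy $|b_r|\|\mathbf a_r-\hat{\mathbf a}_s\|\le E_2$.

In (4), delete the terms without partners and replace each remaining $\mathbf a_r$ by its partner. This gives

$$\Big\|\sum_{\text{partners}}(b_r-\hat b_s)\hat{\mathbf a}_s\Big\|\le E+4RE_2/\delta\le5RE_2/\delta .$$

Applying (3), we obtain the following.

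**Lemma 1.** *Let $\mathrm{sep}(\mathbf a),\mathrm{sep}(\hat{\mathbf a})\ge\delta>0$, with signs chosen as above. If (4) holds, then each of the following is at most $25R^2E/\delta^6$: the absolute value of a coefficient without a partner, and, for partners $r$ and $s$, the numbers $|b_r-\hat b_s|$ and $|b_r|\|\mathbf a_r-\hat{\mathbf a}_s\|$.*

The partners do not depend on the coefficients, and the bound does not depend on their sizes.

**Choosing the corners.** Call $\Omega\subset[D]^n$ *$q$-spread* if every nonnegative $n\times D$ array $(w_{ki})$ with a zero in each row satisfies

$$\min_{z\in\Omega}\sum_kw_{kz_k}\ \le\ \frac1q\sum_{k,i}w_{ki}. \tag{5}$$

We construct such sets in Section V. Apply (5) with $w_{ki}=\log(\|\mathbf u^{kr}\|_\infty/|u_i^{kr}|)$, where $k$ runs over the modes outside the frame. Since $\|\mathcal T_r\|\le D^{n/2}\|\mathcal B_r\|_\infty$, we get

$$\|\mathcal T_r\|\le H_r\max_{z\in\Omega}|\mathcal B_r(z)|,\qquad H_r:=D^{K/2}\prod_{k=1}^K\prod_{i=1}^D\Big(\frac{\|\mathbf u^{kr}\|_\infty}{|u_i^{kr}|}\Big)^{1/q}. \tag{6}$$

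Including the modes of the frame only enlarges $H_r$, and makes it the same for all frames.

> **Algorithm 1: CPD from one frame**
>
> **Input:** a frame, a set $\Omega\subset[D]^n$, the noise level $\sigma$, a threshold $\lambda>0$.
>
> **PART 1: Find a basis.**
> 1. Read the columns at $z^{k\to i}$ for all $z\in\Omega$, $k\in[n]$, $i\in[D]$.
> 2. Select at most $m$ of them by QR with column pivoting.
> 3. Choose a basis $\hat{\mathbf a}$ that minimizes $(\mathrm{res}(\hat{\mathbf a})+\sigma)/\mathrm{sep}(\hat{\mathbf a})$ within a factor of 2. Here $\mathrm{res}(\hat{\mathbf a})$ is the largest distance from a selected column to the span of $\hat{\mathbf a}$.
>
> **PART 2: Find coefficients.**
>
> 4. Let $\hat b_1(x),\dots,\hat b_R(x)$ be the least-squares coefficients of each column $\mathbf x_x$ read in step 1.
>
> **PART 3: Build each term $s\in[R]$.**
>
> 5. Let $z\in\Omega$ maximize $|\hat b_s(z)|$. If $|\hat b_s(z)|\le\lambda$, set $\hat{\mathcal T}_s=0$.
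> 6. Otherwise set $\hat v^k_i=\hat b_s(z^{k\to i})/\hat b_s(z)$ and $\hat{\mathcal T}_s=\hat b_s(z)\,\hat{\mathbf a}_s\otimes\bigotimes_k\hat{\mathbf v}^k$.
> 7. If $\|\hat{\mathcal T}_s\|>1/\sigma$, reset $\hat{\mathcal T}_s=0$.
>
> **Output:** $\hat{\mathcal T}_1,\dots,\hat{\mathcal T}_R$.

**The error of Algorithm 1.** Let $Z=(1+\|\mathcal W\|)/\mathrm{sep}(\mathbf a)$, where $\mathbf a$ is the true basis. At $\mathbf a$, the objective in step 3 is at most $\sigma Z$. Hence $\mathrm{sep}(\hat{\mathbf a})\ge1/(2Z)$ and $\mathrm{res}(\hat{\mathbf a})\le2\sigma Z$.

In pivoted QR, no entry of the triangular factor exceeds the diagonal entry of its row in absolute value. By back substitution, every column read is a combination of the selected ones whose coefficients have absolute sum at most $2^m$. It is therefore within $2^{m+1}\sigma Z$ of the span of $\hat{\mathbf a}$.

So (4) holds for each column read, with $b_r=\mathcal B_r(x)$, $\hat b_s=\hat b_s(x)$ and $E=2^{m+2}\sigma Z$. Lemma 1 applies with $\delta=1/(2Z)$, and its bound becomes

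$$\varepsilon=C_0\,\sigma Z^7,\qquad C_0=25R^2\,2^{m+8}. \tag{7}$$

Its sign changes do not affect the output. Suppose now that

$$8K\sqrt D\,\varepsilon\le\lambda\qquad\text{and}\qquad\max_r\|\mathcal T_r\|\le\frac1{3\sigma}. \tag{8}$$

Consider an index $s$ that reaches step 6, with corner $z$. Since $|\hat b_s(z)|>\lambda>\varepsilon$, it has a partner $r$. Put $b=\mathcal B_r(z)$. Then $|b|\ge\lambda-\varepsilon\ge4K\sqrt D\,\varepsilon$ and $|\hat b_s(z)|\ge|b|/2$. By the choice of $z$,

$$\max_\Omega|\mathcal B_r|\le|b|+2\varepsilon\le2|b| .$$

Since $\mathcal B_r$ has rank one, $\mathcal T_r=b\,\mathbf a_r\otimes\bigotimes_k\mathbf v^k$, where $v_i^k=\mathcal B_r(z^{k\to i})/b$. Each $\mathbf v^k$ has an entry equal to 1, so $\|\mathbf v^k\|\ge1$. Lemma 1 gives

$$|\hat v_i^k-v_i^k|\le\frac{2\varepsilon(1+|v_i^k|)}{|b|},\qquad\|\hat b_s(z)\hat{\mathbf a}_s-b\,\mathbf a_r\|\le2\varepsilon .$$

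Thus each of the $n+1\le K$ factors has relative error at most $\eta=4\sqrt D\,\varepsilon/|b|\le1/K$. By (6),

$$\|\hat{\mathcal T}_s-\mathcal T_r\|\le\big((1+\eta)^K-1\big)\|\mathcal T_r\|\le2K\eta\|\mathcal T_r\|\le16K\sqrt D\,\varepsilon H_r .$$

In particular $\|\hat{\mathcal T}_s\|\le3\|\mathcal T_r\|\le1/\sigma$, so step 7 keeps this term.

Every other true term either has no partner or has a partner that stops at step 5. In both cases $\max_\Omega|\mathcal B_r|\le\lambda+\varepsilon\le2\lambda$, so $\|\mathcal T_r\|\le2\lambda H_r$ by (6). We match these terms with the zero outputs, and arrive at the next lemma.

**Lemma 2.** *Let $\Omega$ be $q$-spread, and let $\varepsilon$ be given by (7). If (8) holds, the output of Algorithm 1 satisfies*

$$d(\hat{\mathcal T},\mathcal T)\le\sum_r\Big(16K\sqrt D\,\varepsilon H_r+\|\mathcal T_r\|\,\mathbf 1\{\|\mathcal T_r\|\le2\lambda H_r\}\Big). \tag{9}$$

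*In all cases, by step 7, $d(\hat{\mathcal T},\mathcal T)\le R/\sigma+\sum_r\|\mathcal T_r\|$.*

## IV. Handling Heavy Tails

The bound (9) contains two heavy-tailed quantities. The tail of $H_r$ is controlled by $q$. The tail of $Z$ can be thinned by using several frames. In this section, constants may depend on everything except $\sigma$ and the tail parameter $\delta$.

> **Algorithm 2: CPD from several frames**
>
> **Input:** an odd $J\ge3$ with $3\ell J\le K$, and $\Omega,\sigma,\lambda$.
> 1. Run Algorithm 1 on each of $J$ disjoint frames.
> 2. For each result, compute the median of its $d$-distances to all $J$ results, itself included.
>
> **Output:** a result with the smallest median.

Suppose a majority of the results are within $e$ of the truth. Each of them has median at most $2e$, so the output is within $2e$ of a majority of the results. Two majorities intersect, so the output is within $3e$ of the truth.

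**Moments of $Z$.** The density in **A1** is even and decreases with $|u|$. So an entry $u$ lies in any given interval of length $\delta$ with probability $\mathcal O(\delta^\alpha)$, and

$$\sup_{v\in\mathbb R}\mathbb E|u-v|^{-\gamma}<\infty\qquad\text{for }0<\gamma<\alpha .$$

It follows that $\mathbb E|P|^{-\gamma}<\infty$ for every nonzero polynomial $P$ of degree at most one in each factor entry. Indeed, write $P=uP_1+P_0$ with $P_1\neq0$, integrate over $u$ to get at most a constant times $|P_1|^{-\gamma}$, and use induction.

Consider $\mathbf F^j$ before its columns are normalized, and let $P$ be an $R\times R$ minor. It has degree at most one in each factor entry. It is not the zero polynomial, because the columns can be any standard basis vectors. The least singular value of $\mathbf F^j$ is at least $R^{-R/2}|P|$ divided by the product of the original column norms. These norms have all moments, so Hölder's inequality gives $\mathbb E\,\mathrm{sep}(\mathbf a)^{-\alpha/2}<\infty$.

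Disjoint frames have independent values of $\mathrm{sep}(\mathbf a)$. Their median $s_*$ therefore satisfies $\mathbb P(s_*<\delta)=\mathcal O(\delta^{\alpha J/4})$. So $Z_*=(1+\|\mathcal W\|)/s_*$ has finite moments of every order below $\alpha J/4$, and a majority of the frames have $Z\le Z_*$.

**Moments of the error.** Choose $\theta$, $q$, $J$ and $\lambda$ with

$$0<\theta\le1,\quad p\theta<\alpha D,\quad p(1+\theta)<\alpha q,\quad J>\frac{112\,p}{\alpha\theta},\quad\lambda=\sigma^{1/(1+\theta)}. \tag{10}$$

Put $p'=p(1+\theta)$ and $\varepsilon_*=C_0\sigma Z_*^7$. By the choice of $J$, we have $\mathbb EZ_*^{28p/\theta}<\infty$. We also have $\mathbb EH_r^{p'}<\infty$, because $p'/q<\alpha$ and

$$\prod_i\Big(\frac{\|\mathbf u\|_\infty}{|u_i|}\Big)^{p'/q}\le\prod_i(1+|u_i|)^{Dp'/q}|u_i|^{-p'/q}.$$

Let $G$ be the event that (8) holds with $\varepsilon_*$ in place of $\varepsilon$. On $G$, the error of Algorithm 2 is at most three times the right side of (9), again with $\varepsilon_*$. There are three contributions to its $p$-th moment.

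*Recovered terms.* Since $7p'/\theta\le14p/\theta$, Hölder's inequality gives

$$\mathbb E(\varepsilon_*H_r)^p\le(C_0\sigma)^p\big(\mathbb EH_r^{p'}\big)^{\frac1{1+\theta}}\big(\mathbb EZ_*^{7p'/\theta}\big)^{\frac\theta{1+\theta}}=\mathcal O(\sigma^p).$$

*Dropped terms.* Since $\lambda^{p'}=\sigma^p$,

$$\|\mathcal T_r\|^p\,\mathbf 1\{\|\mathcal T_r\|\le2\lambda H_r\}\le2^{p'}\sigma^p\,H_r^{p'}\|\mathcal T_r\|^{-p\theta}.$$

In polar coordinates, **A1** makes $\|\mathbf u^{kr}\|$ independent of the direction of $\mathbf u^{kr}$, with density proportional to $x^{\alpha D-1}e^{-x^2/2}$. The variable $H_r$ depends only on the directions, while $\|\mathcal T_r\|$ is the product of the norms. Because $p\theta<\alpha D$, the expectation is $\mathcal O(\sigma^p)$.

*The complement of $G$.* If the first condition in (8) fails, then $Z_*^7$ exceeds a constant times $\sigma^{-\theta/(1+\theta)}$. Markov's inequality with the moment of $Z_*$ of order $14p'/\theta\le28p/\theta$ bounds this probability by $\mathcal O(\sigma^{2p})$. The second condition also fails with probability $\mathcal O(\sigma^{2p})$, since $\|\mathcal T_r\|$ has all moments. By the last bound in Lemma 2 and the Cauchy–Schwarz inequality, the contribution is

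$$\mathcal O\big(\sigma^{-p}\,\mathbb P(G^c)+\mathbb P(G^c)^{1/2}\big)=\mathcal O(\sigma^p).$$

Adding the three contributions yields the following theorem.

**Theorem 2.** *Assume* **A1**–**A2** *and (10). Let $\Omega$ be $q$-spread, and let $J\ge3$ be odd with $3\ell J\le K$. Then the output of Algorithm 2 satisfies $\mathbb E\,d(\hat{\mathcal T},\mathcal T)^p=\mathcal O(\sigma^p)$ as $\sigma\to0$.*

## V. Sample and Computational Complexity

Since $D^\ell\le RD$, Algorithm 2 reads at most

$$J\,|\Omega|\,\big(1+n(D-1)\big)D^{3\ell}\ \le\ J\,|\Omega|\,KR^3D^4 \tag{11}$$

entries, at positions that do not depend on the data. It remains to choose $\Omega$ and $J$. From now on, $C$ denotes constants that depend only on $D,\alpha,p$.

**The case $p<\alpha D$.** Let $\Omega$ consist of the $D$ diagonal words $(i,i,\dots,i)$. Their weights add up to $\sum_{k,i}w_{ki}$, so $\Omega$ is $D$-spread. Take $\theta=\min\{1,(\alpha D/p-1)/2\}$ and the least odd $J\ge3$ allowed by (10). Then $J\le C$.

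If $K\ge3\ell J$, Theorem 2 applies and (11) is at most $JKR^3D^5$. Otherwise $N_p\le D^K\le(RD)^{3J}$.

**The case $p\ge\alpha D$.** We first construct $q$-spread sets for $q=n(D-1)/(t+1)$, where $0<t<n$ is an integer.

Take an array $(w_{ki})$ as in (5) with total $w>0$, and a word $y$ with all $w_{ky_k}=0$. Call a word $z$ *light* if $\sum_kw_{kz_k}\le w/q$. A uniform word at distance exactly $t$ from $y$ has expected weight

$$\frac{tw}{n(D-1)}=\frac t{t+1}\cdot\frac wq .$$

By Markov's inequality it is light with probability at least $1/(t+1)$. The standard entropy bound for binomial coefficients now shows that the fraction of all words that are light is at least

$$\frac{\binom nt(D-1)^t}{(t+1)D^n}\ \ge\ \frac{e^{-n\kappa(t/n)}}{(n+1)^2}=:\phi .$$

Being light is a homogeneous linear inequality in the $nD$ numbers $w_{ki}$. So the possible sets of light words form a class of VC dimension at most $nD$, and by Sauer's lemma [16] there are at most $(D^n+1)^{nD}$ of them. A sample of $M$ independent uniform words misses one of these sets with probability at most $(D^n+1)^{nD}e^{-M\phi}$. Hence there is a $q$-spread set with

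$$|\Omega|\le Cn^4e^{n\kappa(t/n)}. \tag{12}$$

We now use as many frames as possible, which lets $\theta$ be of order $\ell/K$. Let $J$ be the largest odd integer not exceeding $K/(3\ell)$, and set

$$\theta=\frac{113\,p}{\alpha J},\qquad t=\Big\lceil\frac{\rho n}{1+\theta}\Big\rceil-2 .$$

Suppose $K\ge C_1\ell$, with $C_1$ large in terms of $D,\alpha,p$. Then $J\ge3$, $\theta\le1$, $p\theta<\alpha D$, and

$$\rho/2\ \le\ \rho-C\ell/K\ \le\ t/n\ \le\ \rho .$$

Moreover $t+1<\rho n/(1+\theta)$, so $\alpha q=p\rho n/(t+1)>p(1+\theta)$. Thus (10) holds with the stated $\lambda$.

The function $\kappa$ is Lipschitz on $[\rho/2,\rho]$, so $n\kappa(t/n)\le K\kappa(\rho)+C\ell$. Recall that $\ell\le1+\log_DR$. By (11) and (12), Algorithm 2 reads at most $CR^CK^6e^{K\kappa(\rho)}$ entries. If instead $K<C_1\ell$, then $N_p\le D^K\le CR^C$.

**Operations.** Fix $D$ and $R$, and suppose $\Omega$ is given. Step 3 of Algorithm 1 is a semialgebraic problem whose size depends only on $D$ and $R$. We count it as one operation, as we do reading an entry. The remaining steps take a number of operations linear in the number of columns read. The terms are stored through their factors, so each of the $J^2$ distances in Algorithm 2 takes $\mathcal O(K)$ operations.

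Together with Theorem 1, this gives our main result.

**Theorem 3.** *Assume* **A1**–**A2**, *and let $p>0$ and $\rho=\alpha(D-1)/p$. There is a constant $C$, depending only on $D,\alpha,p$, such that for all $K\ge3$ and $R\ge1$:*

*(a) If $p<\alpha D$, then $K(D-1)\le N_p\le CR^CK$.*

*(b) If $p\ge\alpha D$, then*

$$e^{K\kappa(\rho)}\ \le\ \mathrm{Cov}(\lfloor\rho K\rfloor)\ \le\ N_p\ \le\ CR^CK^6e^{K\kappa(\rho)} .$$

*For $K\ge C\ell$, the upper bounds are attained by the nonadaptive Algorithm 2, which also recovers the individual terms. For fixed $D,R,\alpha,p$ it takes $\mathcal O(K)$ operations in case (a) and $\mathcal O(K^6e^{K\kappa(\rho)})$ in case (b), counted as above.*

By Markov's inequality, (1) for any $p>0$ makes the median error $\mathcal O(\sigma)$. Taking first a small $p$ and then $p=1$, we can compare the median with the mean.

**Corollary 1.** *Assume* **A1**–**A2**, *with $D,R,\alpha$ fixed. A median error of $\mathcal O(\sigma)$ is always attainable with $\mathcal O(K)$ entries. A mean error of $\mathcal O(\sigma)$ costs $\Theta(K)$ entries if $\alpha>1/D$, in particular for Gaussian factors, and exponentially many if $\alpha<1/D$.*

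The experiments in [1] report the normalized error $\|\hat{\mathcal S}-\mathcal S\|/\|\mathcal S\|$. For Gaussian factors and fixed $D\ge3$ and $R$, its mean is also $\mathcal O(\sigma)$ with $\mathcal O(K)$ entries. To see this, write $\mathcal T_1=\mathbf u^{11}\otimes\mathcal B$ and contract $\mathcal S$ with $\mathcal B/\|\mathcal B\|$. This gives $\|\mathcal S\|\ge\|\mathcal B\|\|\mathbf u^{11}+\mathbf v\|$, with $(\mathcal B,\mathbf v)$ independent of $\mathbf u^{11}$. For $D\ge3$, the expectation $\mathbb E\|\mathbf u^{11}+\mathbf v\|^{-2}$ is bounded uniformly over fixed $\mathbf v$, and $\mathbb E\|\mathcal B\|^{-2}$ is finite. So $\mathbb E\|\mathcal S\|^{-2}<\infty$, and the claim follows from the Cauchy–Schwarz inequality and Theorem 3(a) with $p=2$.

## VI. Conclusions

Under **A1**–**A2**, the linear dependence on the order in [1] extends to the $p$-th moment of the error for every $p<\alpha D$, and to no moment $p>\alpha D$. Above this transition, the required budget is the size of an optimal covering code, up to a polynomial factor. For $\alpha<1/D$, the gap between median and mean cannot be closed by any algorithm with a subexponential budget.

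These results have limits. They concern $\sigma\to0$ for each fixed $K$, and the error constant depends on $K$. The budget applies to every run, not to the average run. Our constants are large: for the mean with Gaussian factors, $D\ge3$ and $R\le D$, the analysis of Algorithm 2 needs $K\ge339$. We also do not claim that step 3 of Algorithm 1 takes time polynomial in $D$ and $R$. It remains open to replace that step by elementary linear algebra, and to find the exact power of $K$ at $p=\alpha D$.
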